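# When Is Deterministic Annealing an Approximation Algorithm? A Capacity Dichotomy for Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the capacities for which deterministic annealing (DA) has a worst-case guarantee on facility location problems with squared Euclidean cost. For $M\ge3$ facilities, the ratio of the annealed cost to the globally optimal cost is bounded over all instances if and only if the capacities are equal and no facility can be removed without losing feasibility. The bound is independent of the number, dimension and geometry of the demand points. It holds for every solver that decreases the free energy and stops at approximate second-order stationary points. For balanced clustering with cooling factor $\gamma$, the worst-case ratio of this class of solvers is $\gamma^2M^4$, up to a squared logarithm. For every other capacity vector, including the uncapacitated one, annealing by continuous descent through exact local minima can stay at positive cost on a planar instance whose optimal cost is zero.

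## I. Introduction

Many resource allocation tasks are instances of the *Facility Location Problem* (FLP), in which $M$ facilities are placed and $N$ demand points are assigned to them. The cost has many poor local minima. Deterministic Annealing [1], which is based on the Maximum Entropy Principle (MEP), tries to avoid them by adding an entropy term and following a local minimum of the resulting *free energy* as the temperature falls. Capacities were incorporated as equalities in [2] and through penalties in [3]. Bayati, Tiwari and Salapaka [4] enforce them with Control Barrier Functions (CBFs). They prove convergence to Karush-Kuhn-Tucker (KKT) points at each temperature and leave the quality of the final solution as an open direction. To our knowledge, no multiplicative guarantee on arbitrary data was known for DA clustering, with or without capacities.

The closest results concern balanced clustering under assumptions on the data or the initialization. Luo and Mixon [5] use the Birkhoff decomposition to show that the *expected* objective of a balanced mixture has no spurious local minima. They also prove recovery of separated clusters from good initial centers. Mena [6] shows that an entropic transport loss excludes certain stationary points for separated, equally weighted Gaussians. Mérigot, Santambrogio and Sarrazin [7] bound the error of one balanced Lloyd step from well-spread centers. Analyses of graduated optimization such as [8] assume that minimizers at successive scales are close. Combinatorial algorithms that take time exponential in $M$ achieve much better ratios than those below [9], but they do not explain the behavior of annealing.

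This article shows that the capacities decide whether DA has a guarantee. We establish that (i) if the facilities are identical and their number is the smallest feasible one, DA approximates the global optimum on every instance (Theorem 1); (ii) for all other capacity vectors with $M\ge3$, it has no finite ratio (Theorem 2); and (iii) in the balanced case, the dependence on $M$ and on the cooling factor is tight up to logarithms (Theorem 3).

## II. Problem formulation

Demand points $x_i\in\mathbb R^d$ have weights $p_i>0$ with $\sum_ip_i=1$. Facility $j$ has capacity $C_j\in(0,1]$, and $\sum_jC_j\ge1$. A *state* $z=(y,\mathbf p)$ consists of locations $y_j\in\mathbb R^d$ and assignments $p_{j|i}\ge0$ with
$$\sum_jp_{j|i}=1,\qquad a_j:=\sum_ip_ip_{j|i}\le C_j .$$
We call $a_j$ the *load* of facility $j$, and call the facility *saturated* if $a_j=C_j$. Its centroid is $\bar y_j=\sum_ip_ip_{j|i}x_i/a_j$. The cost is
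$$\mathcal D(z)=\sum_{i,j}p_ip_{j|i}\|x_i-y_j\|^2,$$
and $\mathcal D^*$ is its minimum over all states. This is the FLP of [4] with unit consumption and fractional assignments. Lower utilization bounds are treated in Remark 2.

If $p_i=1/N$ and the numbers $NC_j$ are integers, every $y$ has a binary optimal assignment. Our upper bounds then apply to the binary problem as well.

## III. MEP-based annealing

At temperature $T=1/\beta$, the shifted free energy of [4] is
$$\mathcal F_T=\mathcal D+T(\log M-\mathcal H),\qquad \mathcal H=-\sum_{i,j}p_ip_{j|i}\log p_{j|i}.$$
It is at least $\mathcal D$ and is nondecreasing in $T$. For fixed $y$ it is strictly convex in $\mathbf p$. A positive feasible assignment exists, so the minimizer is positive and has the Gibbs form
$$p_{j|i}=\frac{e^{-(\|x_i-y_j\|^2+\lambda_j)/T}}{Z_i},\qquad\lambda_j\ge0,\qquad \lambda_j=0\ \text{ if }a_j<C_j. \tag{1}$$

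Fix a tolerance $\theta\ge0$.

**Definition 1.** A state is *stable* at $T$ if the following hold.

- **(S1)** $\mathbf p$ minimizes $\mathcal F_T(y,\cdot)$.
- **(S2)** $\sum_ja_j\|y_j-\bar y_j\|^2\le T$.
- **(S3)** For every array $v$ with $\sum_jv_{ij}=0$, $\sum_ip_iv_{ij}=0$, and $v_{ij}=0$ wherever $p_{j|i}<\theta$,
$$\mathcal G(v):=\sum_j\frac1{a_j}\Big\|\sum_ip_iv_{ij}x_i\Big\|^2\le T\chi(v),\qquad\text{where }\chi(v):=\sum_{i,j}\frac{p_iv_{ij}^2}{p_{j|i}} .$$

Every local minimizer of $\mathcal F_T$ is stable. It satisfies (S1) and $y=\bar y$. With facilities kept at their centroids,
$$\mathcal D=\sum_ip_i\|x_i\|^2-\sum_j\frac1{a_j}\Big\|\sum_ip_ip_{j|i}x_i\Big\|^2, \tag{2}$$
so the second derivative of $\mathcal F_T$ along $v$ is $T\chi(v)-2\mathcal G(v)$. This gives (S3) with a factor of two to spare.

**Definition 2.** Let $T_t=T_0\gamma^{-t}$, where $\gamma>1$ and $T_0>0$ is at least the variance $\sum_ip_i\|x_i-\bar x\|^2$ of the demand. A *run* is a sequence of states $z_t$, stable at $T_t$, with
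$$\mathcal F_{T_t}(z_t)\le\mathcal F_{T_t}(z_{t-1}).$$
A run is *continuous* if each $z_t$ is a local minimizer and is reached from $z_{t-1}$ by a path of states along which $\mathcal F_{T_t}$ does not increase.

**Remark 1.** Descent to a KKT point, which the controller of [4] is designed to provide, gives all requirements of a run except (S3). Some such condition is necessary, since placing all facilities at the mean $\bar x$ gives a KKT point at every temperature.

**Annealing Process:** The following procedure generates a run. At each temperature, solve the convex problem (S1). If (S2) fails, move the facilities to their centroids. Otherwise test (S3), which is an eigenvalue computation. If $v$ violates it, scale $v$ so that $\max|v_{ij}|/p_{j|i}=1/2$ and take the better of $\mathbf p\pm v$, with facilities at the new centroids. Call either move a *correction*, and repeat until the state is stable.

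## IV. A Worst-Case Viewpoint on Annealing

### A. The Guarantee

**Assumption 1.** $M\ge2$, all capacities equal $C$, and $(M-1)C<1$.

Let $s=M-1/C\in[0,1)$ be the spare capacity, measured in facilities. Set
$$\kappa=1-s,\qquad\Lambda=\Lambda(s)=\sum_{r=0}^{M-1}\frac{s^r}{(1-s)^{r+1}},\qquad\theta_0=\frac1{128M^2\Lambda^2}.$$
Balanced clustering has $s=0$ and $\kappa=\Lambda=1$. If $s<1/2$, then $\Lambda\le1/(1-2s)$.

**Theorem 1.** *There is an absolute constant $K$ such that, under Assumption 1, with $\theta\le\theta_0$ and*
$$\rho=K\gamma^2M^4\Lambda^8/\kappa^2,$$
*the following hold on every instance.*

1. *Every run satisfies*
$$\mathcal D(z_t)\le\mathcal F_{T_t}(z_t)\le\max\{KM\Lambda^2T_t/\kappa,\ \rho\,\mathcal D^*\}.$$
*In particular, $\mathcal D(z_t)\le\rho\,\mathcal D^*$ once $T_t\le\mathcal D^*$.*
2. *Let $0<\varepsilon\le1$. If the locations of some optimal state have pairwise squared distances at least $512M\rho\,\mathcal D^*/(\varepsilon\kappa^2)$, then every run satisfies $\limsup_t\mathcal D(z_t)\le(1+\varepsilon)\mathcal D^*$.*
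3. *With $\theta=\theta_0$, the Annealing Process terminates at each temperature. If $\mathcal F_{T_{t-1}}(z_{t-1})>\rho\,\mathcal D^*$, it makes at most $K\gamma M^3\Lambda^4/(\kappa\min_ip_i)$ corrections at $T_t$.*

The proof rests on a gap in the costs of stable states. Up to factors depending on $M$ and $s$, a stable state has cost either below $T$ or above $T^2/\mathcal D^*$. Poor local minima exist, but they lie above the gap. A run starts below the gap and cannot cross it until $T$ is comparable to $\mathcal D^*$.

### B. The Gap Between Stable States

We work in *capacity units*: the weights, loads, $\mathcal D$, $\mathcal H$ and $\mathcal F_T$ are all divided by $C$. Capacities then equal $1$, the total weight is $M-s$, and every load lies in $[\kappa,1]$. Also $\mathcal H\le M\log M$, the bound in (S2) becomes at most $MT$, and (S3) is unchanged.

**Lemma 1.** *Let $A=500M^2\Lambda^2/\kappa$. If $z$ is stable at $T$ and $\sqrt{\mathcal D(z)\,\mathcal D^*}\le T/(2304\Lambda^2)$, then $\mathcal F_T(z)\le AT$.*

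*Proof.* Write $\mathcal D=\mathcal D(z)$. Fix an optimal state $(y^*,\mathbf q)$ and define
$$\mu_{ki}=p_iq_{k|i},\quad m_k=\sum_i\mu_{ki},\quad\xi_{ki}=x_i-y_k^*,\quad\pi_{kij}=\mu_{ki}p_{j|i},\quad P_{kj}=\sum_i\pi_{kij}.$$
Then $\sum_i\mu_{ki}\xi_{ki}=0$ and $\sum_{k,i}\mu_{ki}\|\xi_{ki}\|^2=\mathcal D^*$. The positive matrix $P$ has row sums $m_k\le1$ and column sums $a_j\le1$. For a matrix $0\le W\le P$, put $\pi^W_{kij}=(W_{kj}/P_{kj})\pi_{kij}$.

**Step 1: Assignments vary little within an optimal cluster.** Let $\bar p_{j|k}=P_{kj}/m_k$, and consider the following sum of nonnegative terms:
$$J=\sum_{k,i,j}\mu_{ki}(p_{j|i}-\bar p_{j|k})\log\frac{p_{j|i}}{\bar p_{j|k}} .$$
By (1), the logarithm equals $\frac2T\langle\xi_{ki},y_j-y_k^*\rangle$ plus a function of $(k,i)$ and a function of $(k,j)$. Both functions drop out, because the coefficients sum to zero over $i$ and over $j$. Using $\sum_i\mu_{ki}\xi_{ki}=0$ and Cauchy–Schwarz,
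$$J=\frac2T\sum_{k,i,j}\pi_{kij}\langle\xi_{ki},\,\xi_{ki}+y_j-x_i\rangle\le\frac2T\big(\mathcal D^*+\sqrt{\mathcal D\mathcal D^*}\big)\le\frac4T\sqrt{\mathcal D\mathcal D^*}.$$

Let $I_{kj}=\{i:p_{j|i}\ge\bar p_{j|k}/2\}$, and write $\mu_k(I)=\sum_{i\in I}\mu_{ki}$. Call $(k,j)$ *soft* if
$$\mu_k(I_{kj})\ge\tfrac23m_k\quad\text{and}\quad P_{kj}\ge2\theta_0 .$$
A pair that violates the first condition contributes at least $P_{kj}(\log2)/6\ge P_{kj}/9$ to $J$. Hence the total $P$-mass $\eta$ of the pairs that are not soft satisfies
$$\eta\le9J+2\theta_0M^2\le\frac1{32\Lambda^2}. \tag{3}$$

Put $s'=s+\eta$ and $\kappa'=1-s'$. Since $\Lambda\ge1/\kappa\ge1$, we have $\kappa'\ge31\kappa/32$. Termwise differentiation gives
$$\frac{d\Lambda}{ds}\le2\sum_{r<M}\frac{(r+1)s^r}{(1-s)^{r+2}}\le2\Lambda^2.$$
Thus $1/\Lambda$ is $2$-Lipschitz, and (3) yields $\Lambda(s')\le2\Lambda$.

**Step 2: A matching, cycles and paths.** Let $Q$ equal $P$ on soft pairs and zero elsewhere. Its row and column sums are at most one, so it is a convex combination of incidence matrices of matchings [10, Ch. 18]. (The use of such a decomposition for balanced clustering appears in [5].) Its total mass is $M-s'$, so perfect matchings carry weight at least $\kappa'$. This is where $(M-1)C<1$ is needed.

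The weighted average of $\sum_{(k,j)\in\sigma}1/Q_{kj}$ over the matchings $\sigma$ is at most $M^2$. Some perfect matching therefore has this sum at most $M^2/\kappa'$. Since the capacities are equal, we may relabel the optimal facilities so that
$$\sum_j1/Q_{jj}\le M^2/\kappa'. \tag{4}$$

View each off-diagonal entry $Q_{kj}$ as a flow from $k$ to $j$. Cancelling directed cycles gives $Q=\operatorname{diag}Q+R+G$, where $R\ge0$ is a circulation and $G\ge0$ is acyclic. Relabel both index sets simultaneously so that $G_{kj}>0$ implies $k<j$. Define
$$r_j=\sum_kR_{kj}=\sum_kR_{jk},\qquad B=\operatorname{diag}Q+R,\qquad b_j=Q_{jj}+r_j.$$

Let $g_j^-$ and $g_j^+$ be the inflow and outflow of $G$ at $j$. The column deficits $c_j=1-b_j-g_j^-$ are nonnegative and sum to $s'$. The row bound $b_j+g_j^+\le1$ gives $g_j^+-g_j^-\le c_j$. So $G$ decomposes into weighted directed paths, and those starting at $j$ have total weight at most $c_j$. A path entering $j$ starts elsewhere. Consequently,
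$$g_j^-\le s'-c_j,\qquad g_j^+\le s',\qquad b_j\ge\kappa'. \tag{5}$$

Delete all paths that start at saturated facilities, and call the remaining flow $G'$. For saturated $j$, the deficit $c_j$ is the non-soft mass in column $j$. The deleted paths thus have total weight at most $\eta$, and
$$P=B+G'+E,\qquad E\ge0,\qquad\sum_kE_{kj}\le2\eta. \tag{6}$$
At every saturated facility, the outflow of $G'$ is at most its inflow.

**Step 3: The second-order condition controls the cycles.** Let $\delta=R-\operatorname{diag}(r)$. This matrix is supported on soft pairs and has zero row and column sums. If $R_{kj}>0$, then $\mu_k(I_{kj}\cap I_{kk})\ge m_k/3$, and we set
$$\nu_{kij}=R_{kj}\,\frac{\mu_{ki}\,\mathbf 1[i\in I_{kj}\cap I_{kk}]}{\mu_k(I_{kj}\cap I_{kk})}.$$
Set $\nu_{kij}=0$ for the other $j\ne k$, and $\nu_{kik}=-\sum_{j\ne k}\nu_{kij}$. Then $\sum_i\nu_{kij}=\delta_{kj}$, $\sum_i|\nu_{kij}|=|\delta_{kj}|$, and
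$$|\nu_{kij}|\le\frac{3|\delta_{kj}|\,\mu_{ki}}{m_k}\mathbf 1[i\in I_{kj}]\le\frac{6|\delta_{kj}|}{P_{kj}}\,\pi_{kij}. \tag{7}$$

The array $v_{ij}=\sum_k\nu_{kij}/p_i$ has the zero sums required in (S3). It is admissible there, because $p_{j|i}\ge\theta_0$ on $I_{kj}$ for soft $(k,j)$. By Cauchy–Schwarz, (7) and (4),
$$\chi(v)\le\sum_{\pi_{kij}>0}\frac{\nu_{kij}^2}{\pi_{kij}}\le6\sum_{k,j}\frac{\delta_{kj}^2}{P_{kj}}\le6\Big(M+\frac{M^2}{\kappa'}\Big)\le\frac{12M^2}{\kappa'}.$$

Now define $e_j=\sum_{k,i}\pi^B_{kij}(x_i-y_j^*)$. Since $\sum_kB_{kj}(y_k^*-y_j^*)=\sum_k\delta_{kj}y_k^*$,
$$e_j=\sum_ip_iv_{ij}x_i-\sum_{k,i}\nu_{kij}\xi_{ki}+\sum_{k,i}\pi^B_{kij}\xi_{ki}.$$
We bound the squared norm of each term, summed over $j$. The first gives at most $12M^2T/\kappa'$, by (S3) and $a_j\le1$. The second gives at most $12\mathcal D^*$ by Cauchy–Schwarz, because $\sum_{k,i}|\nu_{kij}|=2r_j\le2$ and $\sum_j|\nu_{kij}|\le6\mu_{ki}$. The third gives at most $\mathcal D^*$. Hence
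$$\|e\|:=\Big(\sum_j\|e_j\|^2\Big)^{1/2}\le M\sqrt{12T/\kappa'}+(\sqrt{12}+1)\sqrt{\mathcal D^*}. \tag{8}$$

**Step 4: The first-order conditions control the paths.** For $0\le n\le M$, let
$$X_n^2=\sum_{j\le n}\|y_j-y_j^*\|^2,\qquad U_n^2=\sum_{j\le n}\sum_{k,i}\pi^{G'}_{kij}\|x_i-y_j\|^2 .$$
By (6) and the definition of the centroid,
$$b_j(y_j-y_j^*)=e_j+\sum_{k,i}(\pi^{G'}_{kij}+\pi^E_{kij})(x_i-y_j)+a_j(y_j-\bar y_j).$$
Using (5), (6), (S2) and Cauchy–Schwarz,
$$\kappa'X_n\le\sqrt{s'}\,U_n+\sqrt{2\eta\mathcal D}+\|e\|+\sqrt{MT}. \tag{9}$$

In the other direction, (1) and $p_{k|i}\le1$ give
$$\|x_i-y_j\|^2\le\|x_i-y_k\|^2+\lambda_k-\lambda_j-T\log p_{j|i}.$$
Multiply by $\pi^{G'}_{kij}$ and sum over $k$, $i$ and $j\le n$. Only indices $k<j$ occur. The multiplier terms sum to
$$\sum_{k\le n}\lambda_k\Big(\sum_{j\le n}G'_{kj}-\sum_lG'_{lk}\Big)\le0,$$
since $\lambda_k>0$ only at saturated facilities. The logarithmic terms sum to at most $T\mathcal H$. Writing $x_i-y_k=\xi_{ki}+y_k^*-y_k$ and using $g_k^+\le s'$, we get
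$$U_n\le\sqrt{s'}\,X_{n-1}+\sqrt{\mathcal D^*}+\sqrt{TM\log M}. \tag{10}$$

The hypothesis gives $\mathcal D^*\le T/2304$. Combining (3) and (8)–(10), with $M\ge2$,
$$\kappa'X_n\le s'X_{n-1}+\omega,\qquad\omega:=\frac{\sqrt{\mathcal D}}{4\Lambda}+5M\sqrt{T/\kappa}.$$
Since $X_0=0$,
$$X_M\le\Lambda(s')\,\omega\le\tfrac12\sqrt{\mathcal D}+10\Lambda M\sqrt{T/\kappa}.$$

Finally, $\mathbf q$ is feasible for the locations $y$. By (S1),
$$\mathcal D\le\mathcal F_T(z)\le\mathcal F_T(y,\mathbf q)\le\mathcal D^*+X_M^2+TM\log M. \tag{11}$$
Taking square roots gives $\sqrt{\mathcal F_T(z)}\le\frac12\sqrt{\mathcal F_T(z)}+11\Lambda M\sqrt{T/\kappa}$, which proves the lemma. ∎

### C. Proof of Theorem 1

*Part 1.* Work in capacity units, and let $f_t=\mathcal F_{T_t}(z_t)$. This sequence is nonincreasing. By (S2) and the choice of $T_0$,
$$f_0\le M(2+\log M)T_0\le AT_0.$$
Put $T^*=2304^2\Lambda^4A\gamma\,\mathcal D^*$. Suppose that $f_{t-1}\le AT_{t-1}$ and $T_t\ge T^*$. Then $\mathcal D(z_t)\le A\gamma T_t$, so Lemma 1 applies and gives $f_t\le AT_t$. By induction, this bound holds whenever $T_t\ge T^*$.

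At the first $t$ with $T_t<T^*$, if there is one, we have $f_t\le A\gamma T^*$. Later values are no larger. Since $A\gamma T^*=2304^2\Lambda^4A^2\gamma^2\mathcal D^*$ and $C\le2/M$, returning to the original units proves the claim. ∎

*Part 2.* By Part 1 we may assume $\mathcal D^*>0$. The run is bounded, by (S2) and the lower bound on loads. At any limit point, $y=\bar y$, the assignment minimizes $\mathcal D(y,\cdot)$, and $\mathcal D\le\rho\,\mathcal D^*$.

Use capacity units, define $\pi$ and $P$ as in Lemma 1, and let $\Delta$ be the smallest distance between optimal locations. We have $\sum P_{kj}\|y_k^*-y_j\|^2\le4\mathcal D$. So the pairs at distance at least $\Delta/2$ have total mass
$$\eta\le16\mathcal D/\Delta^2\le\varepsilon\kappa^2/32.$$
Each $y_k^*$ therefore has a facility at distance less than $\Delta/2$, and these facilities are distinct. Relabel them to be on the diagonal. Then the off-diagonal mass is at most $\eta$, and $P_{jj}\ge\kappa/2$.

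Let $o_j=\sum_i\pi_{jij}x_i/P_{jj}$. The centroid equations for $y$ and $y^*$, with Cauchy–Schwarz, give
$$\sum_jP_{jj}^2\|o_j-y_j\|^2\le\eta\mathcal D,\qquad\sum_jP_{jj}^2\|o_j-y_j^*\|^2\le\eta\mathcal D^*.$$
Hence $X_M^2\le16\eta\mathcal D/\kappa^2\le\varepsilon\mathcal D/2$. Inequality (11) at $T=0$ gives $\mathcal D\le\mathcal D^*/(1-\varepsilon/2)\le(1+\varepsilon)\mathcal D^*$. ∎

*Part 3.* Work in the original units. A centroid correction lowers $\mathcal F_T$ by more than $T$. For the other correction, (2) shows that the average cost of $\mathbf p\pm v$ is below the current cost by at least $\mathcal G(v)>T\chi(v)$. The average entropy term rises by at most $\frac23T\chi(v)$, because
$$\tfrac12\big[(1+h)\log(1+h)+(1-h)\log(1-h)\big]\le\tfrac23h^2\qquad(|h|\le\tfrac12).$$
The scaling of $v$ gives $\chi(v)\ge\theta_0\min_ip_i/4$. Every correction thus lowers $\mathcal F_T\ge0$ by at least $T\theta_0\min_ip_i/12$, which proves termination. If $f_{t-1}>\rho\,\mathcal D^*$, the proof of Part 1 shows that stage $t$ starts with free energy $O(\gamma M\Lambda^2T_t/\kappa)$. The count follows. ∎

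**Remark 2.** For fixed $s<1/2$, the ratio remains $O(\gamma^2M^4)$ under any feasible common lower bound on the loads. Replace $\Lambda$ by $1/(1-2s)$ in $\theta_0$ and in the hypothesis of Lemma 1. Then $s'$ stays bounded away from $1/2$. The bounds (5), (8) and (11) do not use the signs of the multipliers. Column $j$ of $\pi^B$ is a part of column $j$ of $\pi$, with mass $b_j$ and mean $y_j^*+e_j/b_j$. By Cauchy–Schwarz, the squared distance of this mean from $\bar y_j$ is at most $1/b_j-1/a_j\le s'/\kappa'$ times the cost of facility $j$. Hence
$$X_M\le\sqrt{s'\mathcal D/\kappa'}+\|e\|/\kappa'+\sqrt{MT/\kappa}.$$
Since $s'/\kappa'<1$, this replaces the recursion in Step 4.

## V. Hard Instances and Results

### A. Assumption 1 is necessary

**Theorem 2.** *Let $M\ge3$, and suppose the capacities violate Assumption 1. For every $T_0>0$ and $\gamma>1$, there is an instance with at most $M$ demand points in $\mathbb R$ or $\mathbb R^2$ such that $\mathcal D^*=0$ and some continuous run has $\inf_t\mathcal D(z_t)>0$.*

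*Proof.* Order the capacities as $C_1\ge\dots\ge C_M$. We start from two *sites*, $0$ and $1$ on the line, with weights $m_0$ and $m_1=1-m_0$. Rescaling an instance is equivalent to rescaling all temperatures. We may therefore assume $T_0\ge1$ and $T_t\ne2m_0m_1$ for all $t$.

Let $u_j$ and $w_j$ be the masses that facility $j$ receives from sites $0$ and $1$. When $y_j$ is the centroid $w_j/a_j$, the free energy equals, up to a constant,
$$\sum_j\Big[\frac{u_jw_j}{u_j+w_j}+Tu_j\log u_j+Tw_j\log w_j\Big]=\sum_j\big[a_j\psi(y_j)+Ta_j\log a_j\big], \tag{12}$$
where $\psi(y)=y(1-y)+T[y\log y+(1-y)\log(1-y)]$. For a set $S$ of facilities, $C(S)$, $u(S)$ and $w(S)$ denote sums over $S$. Lemmas 2 and 3, used below, are in the Appendix.

**Case 1: A facility is redundant, that is, $\sum_{j<M}C_j\ge1$.** Take $m_0=C_{M-1}/\sum_{j<M}C_j$. Then $m_0\le C_{M-1}$ and $m_1\le\sum_{j\le M-2}C_j$, so $\mathcal D^*=0$.

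Take any continuous run. One exists by Lemma 2 with $\mathcal Y=[-1,2]^M$, since centroids lie in $(0,1)$. If its cost is bounded away from zero, we are done. Otherwise, since every $\mathcal D(z_t)$ is positive, we can choose $t$ with both $T_t$ and $\mathcal D(z_t)$ as small as needed below.

*Every facility is near a site.* Let $S=\{j:y_j<1/20\}$ and $S'=\{j:y_j>19/20\}$. The mass of site $0$ served outside $S$ is at most $400\mathcal D(z_t)$. There are finitely many sets of facilities, so small enough cost forces $C(S)\ge m_0$. Likewise $C(S')\ge m_1$.

Suppose $l\notin S\cup S'$, so that $u_l,w_l\ge a_l/20$. We find $j,j'\ne l$ with $u_j,w_{j'}\ge a_l/(20M)$ that are either equal or both unsaturated.

- If all of $S$ is saturated, then $u(S)+w(S)\ge m_0$, so $w(S)\ge u_l$. Some $j\in S$ has $u_j\ge w_j\ge a_l/(20M)$, and we take $j'=j$.
- If all of $S'$ is saturated, argue symmetrically.
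- Otherwise choose unsaturated $j\in S$ and $j'\in S'$. By (1), $u_j\ge u_l$ and $w_{j'}\ge w_l$.

Adding $(\tau,-\tau,-\tau,\tau)$ to $(u_l,w_l,u_j,w_{j'})$ is feasible for small $\tau$ of either sign. Since $uw/(u+w)$ is concave, the second derivative of (12) in $\tau$ is at most $(-2+80MT_t)/a_l<0$. This contradicts local minimality. So $S$ and $S'$ partition the facilities.

*Splitting a site.* If $|S|=1$, split site $0$ into two points with weights proportional to $C_{M-1},C_M$. If $|S|\ge2$, split site $1$ into $M-1$ points with weights proportional to $C_1,\dots,C_{M-2},C_M$. In both cases $\mathcal D^*$ remains zero.

Give the new points distinct second coordinates with weighted mean zero and absolute value at most $\epsilon\le1/100$, where $2\epsilon^2<T_t$. By Lemma 3, the states $z_0,\dots,z_t$ and the paths between them lift to the start of a continuous run on the new instance.

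Let $\mathcal Y$ confine the facilities of $S$ and $S'$ to the closed discs of radius $1/20$ about $(0,0)$ and $(1,0)$, respectively. The split site has more points than facilities. By compactness, $\mathcal D$ is bounded away from zero for $y\in\mathcal Y$.

*The discs form a trap.* Let $y\in\mathcal Y$, let $\mathbf p$ satisfy (1) with $T\le T_t$, and put $\ell_j=T\log(w_j/u_j)$. By (1), $\ell_{j'}-\ell_j$ lies between the extreme values of $2\langle x'-x,y_{j'}-y_j\rangle$, over points $x$ of site $0$ and $x'$ of site $1$. Thus $\ell$ varies by at most $0.21$ within $S$ and within $S'$. Its values on $S'$ exceed those on $S$ by at least $1.79$.

Suppose $\ell_j>-1/4$ for some $j\in S$. Then
$$u(S')\le e^{-1.5/T},\qquad w(S)\ge e^{-0.46/T}\big(m_0-e^{-1.5/T}\big).$$
For small $T$, the total load of $S'$ is $m_1-w(S)+u(S')<C(S')$. Some $j'\in S'$ then has $\lambda_{j'}=0$. Comparing with $j'$ in (1) gives $w(S)\le Me^{-0.8/T}$, a contradiction for small $T$.

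Hence $\ell\le-1/4$ on $S$ and, symmetrically, $\ell\ge1/4$ on $S'$. Every centroid is within $\epsilon+e^{-1/(4T)}<1/20$ of the center of its disc. The required smallness of $T$ depends only on $M$ and $m_0$.

Continue the run by Lemma 2 inside $\mathcal Y$. Each restricted local minimizer has its facilities at their centroids, which are interior. It is therefore an unrestricted local minimizer, and Case 1 is proved.

**Case 2: No facility is redundant.** Since Assumption 1 fails, $C_1>C_M$. Take $m_0=1-\sum_{j<M}C_j\in(0,C_M]$, so that $\mathcal D^*=0$. Let
$$\mathcal Y=\{y\in[-1,2]^M:\ y_1\le y_j\text{ for all }j\}.$$
A zero-cost state with $y\in\mathcal Y$ would have $y_1\le0$. Site $1$ would then be served by capacity $\sum_{j\ge2}C_j<m_1$, which is impossible. So $\mathcal D$ is bounded away from zero on $\mathcal Y$. By Lemma 2, it suffices to show that every restricted local minimizer $z$ is an unrestricted one.

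Such a state satisfies (1). The facilities in $\Gamma=\{j:y_j=y_1\}$ have proportional assignments and hence a common centroid. We may move $\Gamma$ rigidly, or move any other facility, so $y=\bar y$. If $|\Gamma|=1$, the restriction is inactive. Suppose $|\Gamma|\ge2$.

*Suppose $y_1\le1/2$.* The total load of $\Gamma$ is at most $2u(\Gamma)\le2m_0$. The last inequality is strict if $|\Gamma|=2$, since $M\ge3$. Some member thus has load below $m_0\le C_M$. Its multiplier vanishes, so by (1) it has the largest load in $\Gamma$. All members therefore have loads below $C_M$ and identical assignments. Permuting $\Gamma$ fixes $z$, and preserves feasibility and free energy near $z$. Every nearby state can be permuted into $\mathcal Y$, so $z$ is a local minimizer.

*Suppose $y_1>1/2$.* With the loads fixed, the centroids in (12) may vary subject only to $\sum_ja_jy_j=m_1$. Moving $y_1$ left and the rest of $\Gamma$ right stays in $\mathcal Y$, so $\psi''(y_1)\ge0$. The function $\psi''(y)=T/(y(1-y))-2$ is strictly increasing on $(1/2,1)$. Hence $\psi'$ is strictly increasing on $[y_1,1)$.

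By (1), $\psi'(y_j)$ is the same for all $j$. So all $y_j$ equal $m_1$, and $\psi''(m_1)>0$ because $T\ne2m_0m_1$. Given a nearby state, move the facilities to their centroids, and then replace every centroid by $m_1$ at the same loads. By Jensen's inequality in (12), this does not increase the free energy. The result is a nearby state in $\mathcal Y$, so $z$ is a local minimizer. ∎

### B. The ratio is tight for balanced clustering

**Theorem 3.** *There are absolute constants $c>0$ and $M_0$ such that the following holds for $M\ge M_0$, $C=1/M$ and every $\gamma>1$. Some instance with $\mathcal D^*>0$ has a run of exact local minimizers with*
$$\liminf_t\mathcal D(z_t)\ge c\,\frac{\gamma^2M^4}{\log^2(\gamma M)}\,\mathcal D^*.$$

*Proof.* Use capacity units, and set
$$n=M-3,\qquad L=\frac n{\sqrt{10}},\qquad w=\frac{16\log(\gamma M)}{\gamma L}.$$
For large $M$ we have $Lw\le n$, and hence $w/L\le10/n$. The demand lies in $\mathbb R^n\oplus\mathbb R^3$, with standard bases $(\mathbf e_i)$ and $(\mathbf f_a)$. It consists of

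- $n$ points $h_i=\sqrt{n/2}\,(\mathbf e_i-\mathbf 1/n)$ of weight $1$;
- six points $x_{ab}=L\mathbf f_a+w\mathbf f_b$, $a\ne b$, of weight $1/2$.

Serving each $h_i$ alone and grouping the $x_{ab}$ by $a$ gives $\mathcal D^*\le3w^2/2$. There are more than $M$ points, so $\mathcal D^*>0$. Choose the schedule with $T_{t-1}=2$, where $t$ is large enough that $T_0$ exceeds the variance.

*Before stage $t$.* Merge the $h_i$ into one point at the origin, and let $z_0,\dots,z_{t-1}$ be lifts of global minimizers for the merged instance. The covariance of the $h_i$ is at most $I/2$. By Lemma 3, these states are local minimizers and form the start of a run. Moreover,
$$\mathcal D(z_{t-1})\ge\sum_i\|h_i\|^2=n(n-1)/2.$$

*From stage $t$ on.* Let $y^\circ$ consist of the $h_i$ and the three midpoints $(x_{ab}+x_{ba})/2$. Assigning each point to its nearest facility is feasible, has centroids $y^\circ$, and costs $\mathcal D^\circ=3(L-w)^2/2$.

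For each demand point, every other facility is farther by at least $Lw$ in squared distance. The margin is at least $(L+w)w$ among the midpoints, $n$ among the $h_i$, and $L^2/2$ between the two blocks. All point-to-facility distances are at most $2L$. The margin therefore remains at least $Lw/2$ on
$$\mathcal Y=\Big\{y:\ \|y-y^\circ\|^2:=\sum_j\|y_j-y_j^\circ\|^2\le w^2/400\Big\}.$$

Minimizing over assignments without the capacity constraints gives, for $y\in\mathcal Y$,
$$\mathcal F_T\ge\mathcal D^\circ+\|y-y^\circ\|^2+TM\log M-TM^2e^{-Lw/(2T)}.$$
The value $\mathcal D^\circ+TM\log M$ is attained at $y^\circ$. For $T\le T_t=2/\gamma$,
$$TM^2e^{-Lw/(2T)}\le2\gamma^{-5}M^{-2}<w^2/400.$$
So every minimizer of $\mathcal F_T$ over $y\in\mathcal Y$ is interior and is a local minimizer. Take these minimizers as $z_t,z_{t+1},\dots$. They continue the run, because for large $M$,
$$\mathcal F_{T_t}(z_t)\le0.15\,n^2+2M\log M\le n(n-1)/2\le\mathcal F_{T_t}(z_{t-1}).$$
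Their cost is at least $\mathcal D^\circ\ge(L/w-1)^2\mathcal D^*$, and $L/w=\gamma n^2/(160\log(\gamma M))$. ∎

**Remark 3.** Letting $\gamma\to\infty$ shows that local minimality alone gives no guarantee, so gradual cooling is essential in Theorem 1. Theorems 2 and 3 are worst-case statements over runs, and the run in Theorem 3 is not claimed to be continuous. A particular solver may do better.

## VI. Conclusion and Future works

For three or more facilities, DA has a finite worst-case ratio exactly when the facilities are identical and none is redundant. In that case, descent combined with an eigenvalue test approximates the global optimum on every instance, and comes within $1+\varepsilon$ of it on well-separated instances.

Two questions remain. First, our bound is polynomial in $M$ for $s\le1/2$ and exponential for fixed $s\in(1/2,1)$, and we do not know whether this growth is necessary. Second, the instance of Theorem 3 has dimension of order $M$. The ratio may be smaller in the plane, or for a specific dynamics such as the CBF-based flow of [4].

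## Appendix: Supporting Lemmas

**Lemma 2.** *Let $\mathcal Y$ be a compact semialgebraic set of location tuples, and restrict attention to states with $y\in\mathcal Y$. From any such state there is a path along which $\mathcal F_T$ does not increase and which ends at a restricted local minimizer.*

*Proof.* The function $\mathcal F_T$ is continuous and definable in the real exponential field, which is o-minimal [11]. A continuous definable function on a compact definable set can be triangulated: after a homeomorphism from a finite simplicial complex, it is affine on each simplex [12, Ch. 4]. Move linearly to a lowest vertex of the current simplex. Then move along edges to strictly lower vertices while possible. The last vertex is a local minimizer. ∎

The next lemma is a capacitated form of Rose's critical temperature criterion [1].

**Lemma 3.** *Replace a demand point $x_l$ by points $(x_l,h_m)$ with weights $p_l\alpha_m$, where*
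$$\sum_m\alpha_m=1,\qquad\sum_m\alpha_mh_m=0,\qquad\sum_m\alpha_mh_mh_m^\top\preceq\sigma^2I.$$
*The new coordinates of all other demand points are zero. Lift a state by setting the new coordinates of the facilities to zero and giving each new point the assignment of $x_l$. Lifting adds $V=p_l\sum_m\alpha_m\|h_m\|^2$ to $\mathcal D$ and to $\mathcal F_T$. If $T>2\sigma^2$, it maps local minimizers to local minimizers.*

*Proof.* The first claim is immediate. For a state near the lift of a local minimizer, put
$$\bar p_j=\sum_m\alpha_mp_{j|m},\qquad\zeta=\sum_{m,j}\alpha_m\frac{(p_{j|m}-\bar p_j)^2}{\bar p_j}.$$
Dropping the new coordinates and assigning $x_l$ by $\bar p$ gives a feasible projected state near the original minimizer. By (1), $\bar p$ is bounded away from zero. The entropy of the given state is thus below that of its projection by $(\frac12+o(1))p_l\zeta$. Since $a_j\ge p_l\bar p_j$, the cost in the new coordinates is at least
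$$V-\sum_j\frac{p_l^2}{a_j}\Big\|\sum_m\alpha_m(p_{j|m}-\bar p_j)h_m\Big\|^2\ge V-\sigma^2p_l\zeta.$$
The free energy therefore exceeds that of the projection by at least $V+(T/2-\sigma^2+o(1))p_l\zeta$. Close to the lift, this is at least $V$. ∎
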